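# Stability and Stackelberg Steering on General Networks With Horizontal Queues

Claude

*Autonomous unpublished manuscript*

***Abstract*—Routing games with horizontal queues can have many Nash equilibria with very different costs. Krichene, Reilly, Amin, and Bayen asked which of them are stable, how much compliant flow is needed to move from one to a better one, and what happens beyond parallel networks. We answer these questions for a density adjustment process in which each link discharges according to its flux function (linear in free-flow), selfish drivers take currently shortest routes, and a route loads all its links simultaneously. On every network, selfish routing either gridlocks or its latencies converge to those of a Nash equilibrium, and we characterize the stable equilibria. On parallel networks with spare capacity, we give a formula for the minimal compliance rate needed to reach the cost of a better stable equilibrium. Our main result is that this rate cannot be approximated on general networks unless P = PSPACE. For every fixed $\varepsilon\in(0,1/2)$, it is PSPACE-hard to distinguish an equilibrium whose cost can be divided by $1/\varepsilon$, by temporarily routing a fraction $\varepsilon$ of the drivers, from one where routing a fraction $1-\varepsilon$ cannot lead to any cheaper equilibrium. This holds on acyclic networks with one origin, one destination, and triangular flux functions.**

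***Index Terms*—Computational complexity, horizontal queues, Nash equilibrium, stability, Stackelberg routing, transportation networks.**

## I. Introduction and Main Results

### A. Motivation and Related Work

A congested road carries less flow as it becomes slower. Congestion can therefore sustain itself, and one demand can support both a good equilibrium and a bad one. Krichene, Reilly, Amin, and Bayen [11] captured this effect with the class of HQSF latencies (horizontal queues, single-valued in free-flow). On parallel networks they computed the best Nash equilibrium and an optimal Stackelberg strategy in polynomial time.

Their followers are assumed to settle in the best equilibrium available. A traffic agency, however, starts from the equilibrium the network is actually in. Accordingly, [11] closes by asking about dynamic stability, about the minimal compliance rate needed to steer the system to a better equilibrium, and about general topologies. These questions are the subject of this paper.

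Later work studied equilibria on parallel roads with mixed autonomy [4] and with supply and demand constraints [16]. The closest work on steering is by Lazar et al. [12]. They use reinforcement learning to drive a cell transmission model from congested states to its best equilibrium, and evaluate the policy by simulation. Moving between equilibria through the temporary compliance of some players was studied for atomic games by Balcan, Blum, and Mansour [2]. Instability of the congested branch is known for a single facility [1] and for symmetric urban networks [7].

For vertical queues and a single origin–destination pair, dynamic equilibria reach a steady state [6], [14]. Our potential function is a nonconcave version of the one used by Cominetti, Correa, and Olver [6]. It is also related to the potentials of nonlinear circuit theory [5].

Static Stackelberg routing with non-decreasing latencies is NP-hard [15], and minimizing the followers' average delay is NP-hard to approximate within a factor better than $4/3$ [3]. Improvement dynamics are known to be intractable in atomic congestion games [8], where the strategy space is discrete. Our hardness result concerns a single population of identical non-atomic drivers. It uses a reconfiguration problem of Wrochna [17]. We know of no earlier exact threshold or hardness result for steering with horizontal queues.

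### B. Links With Horizontal Queues

We use the link model of [11]. Link $e$ has uniform density and holds a mass $z_e\in[0,M_e)$ of vehicles. Its flux function $f_e$ is continuous and concave on $[0,M_e]$. There are a free-flow latency $a_e>0$ and a capacity $c_e>0$ such that:

- $f_e(z)=z/a_e$ for $z\le a_ec_e$, where the link is *in free-flow*;
- $f_e$ decreases strictly to $f_e(M_e)=0$ for $z>a_ec_e$, where the link is *congested*.

The flux is *triangular* if the second piece is affine. The latency is $\ell_e=z_e/f_e(z_e)$, and it equals $a_e$ throughout free-flow. Both $f_e$ and $\ell_e$ are locally Lipschitz on $[0,M_e)$.

On the congested branch, the flow is a continuous, strictly decreasing function of the latency. We denote it by
$$h_e:[a_e,\infty)\to(0,c_e],\qquad h_e(a_e)=c_e .$$

### C. Model

The network is a finite directed graph with one or several origin–destination pairs, each with a constant positive demand. Let $X$ be the polytope of link flows obtained by assigning the demands to routes (simple paths). For a latency vector $\ell$, put
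$$C(\ell)=\min_{x\in X}\langle x,\ell\rangle,\qquad X(\ell)=\arg\min_{x\in X}\langle x,\ell\rangle .$$
Thus $X(\ell)$ is the set of assignments to shortest routes. A state $z$ is a *Nash equilibrium* if $f(z)\in X(\ell(z))$, and its total cost is then $C(\ell(z))$. For a single pair with demand $r$, we write $\lambda=C(\ell)/r$ for the latency of a shortest route.

*Definition 1: Trajectories:* A trajectory with compliance rate $\alpha$ is a maximal absolutely continuous solution of
$$\dot z=u-f(z),\qquad u(t)\in s(t)+(1-\beta(t))\,X(\ell(z(t))), \tag{1}$$
where $\beta(t)\in[0,\alpha]$ and the compliant flow $s(t)\in\beta(t)X$ are measurable. It is *selfish* if $\beta\equiv0$. It *gridlocks* if $\max_e\ell_e\to\infty$, in finite or infinite time.

For piecewise continuous $s$, trajectories exist from every state, since $X(\cdot)$ is upper semicontinuous with nonempty compact convex values [9, §7]. They need not be unique. A trajectory that does not gridlock is defined for all $t\ge0$.

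On a parallel network, (1) is conservation of vehicles on links of uniform density, as in [1], [13]. On a general network, a route loads all its links simultaneously, as in fluid models of network control [10]. There, (1) is an adjustment process for the static game: a link fills when more flow is assigned to it than it carries. It does not model the propagation of vehicles from link to link. All our results concern (1).

*Definition 2: Stability:* An equilibrium $z^*$ with latencies $\ell^*$ is *stable* if, for every $\eta>0$, all selfish trajectories that start close enough to $z^*$ satisfy $|\ell(t)-\ell^*|<\eta$ for all $t$.

### D. The Steering Problem

Consider a single pair and an equilibrium $z^0$. The coordinator intervenes for a finite time and then withdraws.

*Definition 3: Minimal Compliance Rate:* The rate $\alpha$ *steers $z^0$ to latency $\mu$* if there is a piecewise continuous compliant flow $s(t)$, of rate at most $\alpha$ and zero after some time, with the following property. Along every resulting trajectory from $z^0$, the latencies converge to those of a Nash equilibrium with $\lambda\le\mu$. We denote by $\alpha^\star(z^0,\mu)$ the infimum of such rates, taken to be $1$ if there are none.

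Our strategies are therefore open-loop and work however the followers break ties. Our lower bounds hold for all trajectories, so they also cover feedback strategies and favorable tie-breaking.

### E. Main Results

Consider an equilibrium with flows $x^*$, latencies $\ell^*$, and set of free-flow links $F$. We call it *flexible* if $h(\ell^*)$ is an interior point of $X(\ell^*)+\mathbb R_+^F$, where $\mathbb R_+^F$ is the cone of nonnegative vectors supported on $F$. In words, shortest routes can accommodate any small change of the flows on congested links while leaving spare capacity on all other links.

For a single pair, define the *free-flow residual graph* as follows. Each free-flow link $e=(i,j)$ on a shortest route contributes an arc $i\to j$ if $x_e^*<c_e$, and an arc $j\to i$ if $x_e^*>0$.

*Theorem 1: Convergence and Stability:* On any network, with any number of origin–destination pairs, the following hold.

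(a) Every selfish trajectory either gridlocks or has latencies that converge to those of a Nash equilibrium.

(b) An equilibrium is stable if and only if it is flexible. In that case, $\ell(t)\to\ell^*$ along every selfish trajectory whose initial latencies are close enough to $\ell^*$.

(c) For a single pair, an equilibrium is stable if and only if all nodes that carry flow lie in one strongly connected component of the free-flow residual graph.

If every link on a shortest route is used and none is exactly at capacity, (c) says that the used free-flow links must connect all used nodes, ignoring directions.

Now take parallel links with $a_1<\dots<a_N$. By (c), the stable equilibria are the single-link-free-flow equilibria of [11] whose free-flow link is below capacity. Define
$$H(\lambda)=\sum_{n:\,a_n<\lambda}h_n(\lambda).$$

*Theorem 2: The Minimal Compliance Rate on Parallel Networks:* Let $z^0$ be an equilibrium with latency $\lambda_0$ in which some link, possibly empty, is in free-flow below capacity. Suppose there is a stable equilibrium with latency $a_j<\lambda_0$. Then
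$$\alpha^\star(z^0,a_j)=1-\frac1r\min_{a_j<\lambda\le\lambda_0}H(\lambda). \tag{2}$$
Every larger rate succeeds with a compliant flow that is constant until it is withdrawn.

The minimum in (2) is attained at $\lambda_0$ or at one of the $a_n$, so it is easy to compute. Our main result shows that general networks behave very differently.

*Theorem 3: Steering Is PSPACE-Hard to Approximate:* Fix a rational $\varepsilon\in(0,1/2)$. The input is an acyclic network with one origin–destination pair and triangular flux functions, together with two stable equilibria $z^\bot$ and $z^\top$. The equilibrium $z^\top$ is a best Nash equilibrium and costs at most $\varepsilon$ times as much as $z^\bot$. It is PSPACE-hard to distinguish the following cases.

- **Yes:** The rate $\varepsilon$ steers $z^\bot$ to the latency of $z^\top$.
- **No:** No trajectory from $z^\bot$ with compliance rate $1-\varepsilon$ has latencies converging to those of a cheaper Nash equilibrium. Moreover, every such trajectory that is defined for all time satisfies $\lambda(t)\ge(1-\varepsilon)\lambda(0)$ for all $t$.

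This holds even for networks whose bandwidth is bounded by a constant depending only on $\varepsilon$.

In particular, it is PSPACE-hard to approximate $\alpha^\star$ within any constant factor, or within any constant additive error smaller than $1/2$. Additive error $1/2$ is achieved by always answering $1/2$.

**TABLE I. Results for one origin–destination pair under (1)**

| | Parallel networks | General networks |
|---|---|---|
| Selfish routing | Latencies converge, or gridlock | Latencies converge, or gridlock |
| Stability | A used link is in free-flow below capacity | Used nodes are strongly connected in the free-flow residual graph |
| Minimal compliance rate | Formula (2), given spare capacity and a stable target | PSPACE-hard to distinguish $\le\varepsilon$ from $\ge1-\varepsilon$ |

## II. Stability of Nash Equilibria

In this section we introduce a potential function, show that equilibrium latency vectors are isolated, and prove Theorem 1.

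### A. A Potential Function

*Proposition 1:* Along any trajectory, the following hold at almost every time.

(i) If $e$ is in free-flow, then $\dot\ell_e=0$. If $e$ is congested, then $\dot\ell_e$ has the sign of $\dot z_e$ and $|\dot\ell_e|\ge|\dot z_e|/c_e$.

(ii) A minimum or maximum of finitely many affine functions of $\ell(t)$ has the same derivative as each function that attains it.

*Proof:* All these functions of time are locally Lipschitz. Consider a time at which they are all differentiable. A nonnegative function has zero derivative where it vanishes, which gives (ii) and the first part of (i). For the second part, $z'>z\ge a_ec_e$ implies $\ell_e(z')-\ell_e(z)\ge(z'-z)/c_e$. ■

For $\ell\ge a$, define
$$\Psi(\ell)=C(\ell)-\sum_e\int_{a_e}^{\ell_e}h_e(\sigma)\,d\sigma .$$

*Lemma 1: The Potential Increases:* Along a selfish trajectory, $\Psi$ is non-decreasing. For every bounded set of latency vectors there is $\kappa>0$ such that $\dot\Psi\ge\kappa|\dot\ell|^2$ almost everywhere while $\ell$ is in that set.

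*Proof:* Since $u\in X(\ell)$, Proposition 1(ii) gives $\dot C=\langle u,\dot\ell\rangle$. By Proposition 1(i),
$$\dot\Psi=\sum_e\bigl(u_e-h_e(\ell_e)\bigr)\dot\ell_e=\sum_{e\text{ congested}}|\dot z_e|\,|\dot\ell_e| .$$
The claim follows because $\ell_e$ is locally Lipschitz in $z_e$. ■

*Lemma 2:* Nash equilibria have only finitely many distinct latency vectors.

*Proof:* Suppose two equilibria have flows $x,x'$, latencies $\ell,\ell'$, the same congested links, and $X(\ell)=X(\ell')$. Then
$$0=\langle x-x',\ell-\ell'\rangle=\sum_{e\text{ congested}}\bigl(h_e(\ell_e)-h_e(\ell'_e)\bigr)(\ell_e-\ell_e').$$
Each $h_e$ is strictly decreasing, so $\ell=\ell'$. There are finitely many sets of links and finitely many faces of $X$. ■

### B. Proof of Theorem 1

*Part (a).* If the trajectory does not gridlock, then $\ell(t)$ has an accumulation point. Let $\bar\ell=\lim\ell(t_k)$, with $t_k\to\infty$, be any such point. Then $\Psi(\ell(t))$ increases to $\Psi(\bar\ell)$. As long as $\ell$ stays within distance $1$ of $\bar\ell$, Lemma 1 and the Cauchy–Schwarz inequality give
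$$|\ell(t)-\ell(t_k)|^2\le\kappa^{-1}(t-t_k)\bigl(\Psi(\bar\ell)-\Psi(\ell(t_k))\bigr).$$
Hence there are $T_k\to\infty$ such that $\ell\to\bar\ell$ uniformly on the intervals $[t_k,t_k+T_k]$.

For large $k$ we have $X(\ell(t))\subseteq X(\bar\ell)$ on the $k$th interval, so the average of $u$ over it lies in $X(\bar\ell)$. By (1), the averages of $u_e$ and $f_e(z_e)$ differ by at most $M_e/T_k$. A limit point $x\in X(\bar\ell)$ of the averages thus satisfies $x_e=h_e(\bar\ell_e)$ if $\bar\ell_e>a_e$, and $x_e\le c_e$ otherwise. So $\bar\ell$ is the latency vector of an equilibrium.

By Lemma 2, there are finitely many accumulation points. If $\ell(t)$ did not converge to $\bar\ell$, it would have an accumulation point on every sufficiently small sphere around $\bar\ell$. This proves (a).

*Part (b).* Let $P=X(\ell^*)+\mathbb R_+^F$. For small $\xi$ with $\xi_e\ge0$ on $F$,
$$\Psi(\ell^*+\xi)-\Psi(\ell^*)=\min_{y\in P}\langle y-h(\ell^*),\xi\rangle+Q(\xi), \tag{3}$$
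where
$$Q(\xi)=\sum_e\int_{\ell_e^*}^{\ell_e^*+\xi_e}\bigl(h_e(\ell_e^*)-h_e(\sigma)\bigr)d\sigma .$$
Note that $Q(\xi)=o(|\xi|)$, and that $Q(\xi)>0$ for $\xi\ne0$.

If the equilibrium is flexible, the minimum in (3) is at most $-\delta|\xi|$ for some $\delta>0$. So $\ell^*$ is a strict local maximum of $\Psi$. Take any sufficiently small sphere around $\ell^*$. If $\ell(0)$ is close enough to $\ell^*$, then $\Psi(\ell(0))$ exceeds the maximum of $\Psi$ on the sphere, and $\ell(t)$ never reaches the sphere. By (a) and Lemma 2, $\ell(t)\to\ell^*$.

If the equilibrium is not flexible, there is $\xi\ne0$ with $\langle y-h(\ell^*),\xi\rangle\ge0$ for all $y\in P$. This forces $\xi_e\ge0$ on $F$. Taking $y=x^*$ then shows that $\xi_e=0$ on every free-flow link below capacity. Consequently, as $\tau\downarrow0$, the vectors $\ell^*+\tau\xi$ are the latencies of states that tend to $z^*$. By (3), these states have potential greater than $\Psi(\ell^*)$, so no trajectory from them has $\ell(t)\to\ell^*$. By (a) and Lemma 2, all these trajectories leave a fixed ball around $\ell^*$. The equilibrium is unstable.

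*Part (c).* The links on shortest routes form an acyclic graph, and $X(\ell^*)$ is the set of nonnegative flows of value $r$ in it.

Suppose the used nodes lie in one strong component. For each congested or saturated link $e=(i,j)$, there are residual paths from $j$ to $i$ and from $i$ to $j$. Together with $e$, they form circulations that respectively raise and lower $x_e$. Apart from $e$, these circulations change only free-flow links, and only in feasible directions. Their small nonnegative combinations show that the equilibrium is flexible.

Conversely, suppose it is flexible, and let $e$ be congested. There are flows $y\in X(\ell^*)$ that raise or lower $x_e^*$, agree with $x^*$ on the other congested links, and respect capacities on $F$. Decomposing $y-x^*$ into cycles gives residual paths between the endpoints of $e$ in both directions. For a saturated link, lowering its flow gives a path in one direction, and its own residual arc gives the other. Every other used link contributes both arcs. Since the used links form a connected graph, (c) follows. ■

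## III. Steering on Parallel Networks

We first prove a lemma on draining a group of competing links, which is used again in Section IV. We then prove Theorem 2.

### A. Draining Competing Links

*Lemma 3:* Let $S$ be a set of links with constants $\theta_e$. Put $p_e=\ell_e+\theta_e$ and $\underline p=\max_{e\in S}(a_e+\theta_e)$, and let $\mu\ge\underline p$. Suppose $\max_Sp_e\le\mu$ at time $t_0$, and that from then on:

1. selfish flow enters $e\in S$ only if $p_e=\min_Sp$;
2. each $s_e$, $e\in S$, is bounded by a constant smaller than $h_e(\mu-\theta_e)$;
3. $\sum_Su_e$ is bounded by a constant smaller than $\sum_Sh_e(\mu-\theta_e)$.

Then $\max_Sp_e$ is non-increasing and reaches $\underline p$ within a time that does not depend on the trajectory.

*Proof:* Conditions 2 and 3 remain true with $\mu+\eta$ in place of $\mu$, for some $\eta>0$. Suppose $\max_Sp_e\in(\underline p,\mu+\eta)$. Then all maximizers are congested. If all links of $S$ are maximizers, condition 3 shows that one of them loses mass at a rate bounded away from zero. Otherwise the maximizers receive no selfish flow, and condition 2 gives the same conclusion. By Proposition 1, the derivative of the maximum is at most a negative constant. ■

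### B. Proof of Theorem 2

*Lower bound.* Suppose $(1-\alpha)r>H(\mu)$ for some $\mu\in(a_j,\lambda_0]$. Since $H$ is left-continuous, the same inequality holds on an interval $(\mu-\eta,\mu)$ containing no $a_n$. When $\lambda(t)$ lies in this interval, the shortest links are all congested. They receive at least $(1-\alpha)r$ and discharge at most $H(\lambda(t))$. One of them gains mass, so $\dot\lambda>0$ by Proposition 1. Hence $\lambda(t)\ge\mu>a_j$ at all times.

*Upper bound.* Let $\alpha$ exceed the right-hand side of (2), and put $y_n=h_n(\max\{a_n,\lambda_0\})$. The assumption on spare capacity gives $\gamma:=r/\sum_ny_n<1$. The coordinator fills links $N,N-1,\dots$ in this order, each up to $\gamma y_n$, until $\alpha r$ is exhausted. The total inflow to links $1,\dots,k$ is then at most
$$\max\Bigl\{(1-\alpha)r,\ \gamma\sum_{n\le k}y_n\Bigr\}. \tag{4}$$

Let $k_0$ be the largest index with $a_{k_0}<\lambda_0$. Put $\mu_{k_0}=\lambda_0$, and $\mu_k=a_{k+1}$ for $j\le k<k_0$. Both terms in (4) are smaller than $H(\mu_k)=\sum_{n\le k}h_n(\mu_k)$. Also $s_n<h_n(\mu_k)$ for $n\le k$.

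Apply Lemma 3 with $S=\{1,\dots,k\}$, $\theta_e=0$, and $\mu=\mu_k$, successively for $k=k_0,\dots,j$. After a bounded time, links $1,\dots,j$ all have latency at most $a_j$. The coordinator then withdraws. Stability of the target equilibrium means that $r<\sum_{n\le j}h_n(a_j)$. So Lemma 3, with $s=0$ and $\mu=a_j$, gives $\lambda\le a_j$ from then on.

Finally, $\lambda\le\lambda_0$ throughout. A link whose latency is slightly above $\max\{a_n,\lambda_0\}$ therefore receives only $s_n<y_n$ and drains. Thus there is no gridlock, and Theorem 1(a) completes the proof. ■

This strategy fills the slowest links first, as Largest Latency First does [15]. The statically optimal strategy of [11] fills links in the opposite order.

### C. Consequences

*Corollary 1: Leaving a Congested Equilibrium:* Suppose all used links are congested and some link is unused. Then every positive compliance rate can steer the system to a cheaper, stable single-link-free-flow equilibrium.

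*Proof:* Here $H(\lambda_0)=r$. Let $j$ be the largest index with $a_j<\lambda_0$ and $H(a_j)<r$. It exists because $H(a_1)=0$. Then $H\ge r$ on $(a_j,\lambda_0]$, so $H(a_j)<r<H(a_j)+c_j$. Hence there is a stable equilibrium with latency $a_j$, and (2) equals zero. If the coordinator uses a rate so small that $(1-\alpha)r>H(a_j)$, the lower-bound argument keeps $\lambda\ge a_j$. The limit therefore has latency exactly $a_j$. ■

Leaving a bad *stable* equilibrium requires more. Take two links with $a_1=1$, $a_2=2$, $c_1=c_2=1$, and $h_1(\ell)=6/(\ell+5)$, and let $r=20/21$. There are stable equilibria with latencies $1$ and $2$. The first is socially optimal, so the static model sees no role for a coordinator. By (2), moving from the second to the first has minimal compliance rate $1-(6/7)/r=10\%$.

## IV. Steering on General Networks

In this section we prove Theorem 3. The construction is a corridor made of columns of parallel roads, and it uses two constraints that bind even a very powerful coordinator. First, some minor road in each column must stay unjammed, since otherwise the column gridlocks. Second, two minor roads joined by a shortcut cannot both be unjammed, since selfish drivers would fill them. The unjammed roads thus spell a word that can change only one letter at a time. A set of express roads can be cleared only after a target word has been reached.

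We build the network, identify its two equilibria (Lemmas 4 and 5), and then treat the No case (Lemma 6) and the Yes case (Lemma 7).

### A. A Word Reconfiguration Problem

Let $\Sigma$ be a finite alphabet and $\mathcal A\subseteq\Sigma^2$. A word is *admissible* if all its pairs of consecutive letters lie in $\mathcal A$. Two admissible words are *connected* if they are joined by a sequence of admissible words in which each step changes one letter.

We use the following result [17, Theorem 3]: *there is a fixed pair $(\Sigma,\mathcal A)$ for which it is PSPACE-complete to decide whether two given admissible words of equal length are connected.*

Let $w^\bot,w^\top\in\Sigma^n$ be an instance. Put $\Sigma'=\Sigma\cup\{\bot,\top\}$ and $q=|\Sigma'|\ge3$. In position $i\in\{1,\dots,n\}$, the letter $\bot$ *stands for* $w_i^\bot$, the letter $\top$ stands for $w_i^\top$, and each letter of $\Sigma$ stands for itself. We add a position $0$ whose only letters are $\bot$ and $\top$.

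A letter $\sigma$ in position $i$ *conflicts* with a letter $\tau$ in position $i+1$ if either

- $\sigma\in\{\bot,\top\}$ and $\tau\neq\sigma$, or
- $\sigma\in\Sigma$ and $\tau$ stands for a letter $\bar\tau$ with $(\sigma,\bar\tau)\notin\mathcal A$.

A conflict-free word in $(\Sigma')^n$ stands for an admissible word. If $w^\bot$ and $w^\top$ are connected, then $\bot^n$ and $\top^n$ are joined by single-letter changes through conflict-free words. Indeed, replace the letters $\bot$ from left to right, transform $w^\bot$ into $w^\top$, and introduce the letters $\top$ from right to left.

### B. The Network

Set
$$r=\lceil6q/\varepsilon\rceil,\qquad a=1/r,\qquad K=81^r,$$
$$\Lambda=16(q+1)rK(n+1)^4,\qquad\theta=(n+1)\Lambda,\qquad R=K\theta .$$
The demand $r$ and the number $K$ are constants. The other parameters are polynomial in $n$.

The origin is $v_0$ and the destination is $v_{n+1}$. For $0\le i\le n$, *column $i$* consists of parallel roads from $v_i$ to $v_{i+1}$. Each road is an entry link, a *gate*, and an exit link in series. A gate has flux $f_e(z)=\min\{z/a_e,\,M_e-z\}$, so that
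$$c_e=\frac{M_e}{1+a_e},\qquad h_e(\ell)=\frac{M_e}{1+\ell}. \tag{5}$$

**TABLE II. Roads of the construction**

| Gate | Column | $a_e$ | $M_e$ | Entry latency | Exit latency |
|---|---|---|---|---|---|
| Main | $i\ge1$ | $a$ | $r-1$ | $\Lambda$ | $\Lambda$ |
| Letter $(i,\sigma)$, $\sigma\in\Sigma'$ | $i\ge1$ | $a/2$ | $4$ | $\Lambda$ | $\Lambda$ |
| Main | $0$ | $a$ | $2r$ | $\Lambda+R$ | $\Lambda$ |
| Letter $(0,\bot)$ | $0$ | $a/2$ | $4$ | $\Lambda+R$ | $\Lambda$ |
| Express $B_0$ | $0$ | $a$ | $R/2$ | $\Lambda$ | $\Lambda$ |
| Express $B_j$, $1\le j<K$ | $0$ | $a$ | $\theta/2$ | $\Lambda$ | $\Lambda+j\theta$ |

Every express gate represents the letter $\top$ in position $0$. Whenever two gates in consecutive columns have conflicting letters, we add a *shortcut* of latency $\Lambda$ from the head of the first to the tail of the second. Main gates have no shortcuts.

Entry links, exit links, and shortcuts have triangular flux with capacity $2r$ and the stated free-flow latencies. A free-flow link whose inflow stays below capacity remains in free-flow. So on trajectories from the equilibria defined below, these links and the main gate of column $0$ never become congested.

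Every route crosses exactly one gate in each column. Put
$$D_0=R+2(n+1)\Lambda,\qquad D=D_0+(n+1)a .$$
When only gates are congested, a route with gates $e_0,\dots,e_n$ and $k$ shortcuts has latency
$$D_0+\sum_{i=0}^n\ell_{e_i}-k\Lambda-\Delta. \tag{6}$$
Here $\Delta=0$ if $e_0$ is not express. If $e_0=B_j$, then $\Delta=R-j\theta$ when the route takes the exit link of $B_j$, and $\Delta=R$ when it leaves $B_j$ by a shortcut.

We record three facts. The main gate of a column $i\ge1$ has capacity greater than $r-2$. Each express gate has capacity greater than $r$. Finally, $\sum_jM_{B_j}\le R$, so by (5) the express gates carry a total flow of at most $1$ whenever all their latencies are at least $R$.

### C. The Two Equilibria

*Lemma 4:* There are stable equilibria $z^\bot$ and $z^\top$, computable in polynomial time, with latencies $D$ and $D-R$ respectively.

*Proof:* For $z^\bot$, call the gates $(i,\bot)$, $0\le i\le n$, *marked*. The *base route* uses all the main gates. For $z^\top$, mark $B_0$ and the gates $(i,\top)$, $i\ge1$. The base route uses $B_0$ and then the main gates.

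In both cases, give latency $a$ to the main gates and the marked gates. Give an unmarked letter gate $e$ in a column $i\ge1$ the latency $a+k_e\Lambda$, where $k_e\in\{1,2\}$ counts the marked gates in conflict with it. The marked gate of column $i-1$ is always one of them. In $z^\bot$, give the express gates latency $a+\Lambda+R$. In $z^\top$, leave all gates of column $0$ other than $B_0$ empty.

*The base route is shortest.* On any route, charge each shortcut to its downstream gate if that gate is unmarked, and otherwise to its upstream gate. Marked gates do not conflict with each other, so they are never charged. An unmarked letter gate in a column $i\ge1$ is charged at most $k_e$ times. In $z^\bot$, the excess latency of an express gate covers one charge and the term $\Delta$. By (6), all routes then have latency at least $D$.

In $z^\top$, express gates are never charged, so routes through them have latency at least $D-R$. All other routes have latency at least $D-\Lambda-a>D-R$.

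*Flows.* Associate a shortest route with each congested gate $e$. If $e$ is marked, modify the base route to use the road of $e$. Otherwise, modify it to pass through $e$ and the marked gates in conflict with $e$, using the shortcuts between them. Let $\chi_e$ and $\chi$ be the incidence vectors of this route and of the base route. We seek a flow
$$x=r\chi+\sum_{e\text{ congested}}t_e(\chi_e-\chi).$$

For unmarked $e$, take $t_e=h_e(\ell_e)>0$. These amounts put at most $1+8q/\Lambda\le2$ on any marked letter gate, whose required flow is $4/(1+a)>3$. For marked $e$, let $t_e>0$ supply the difference.

Every link of the base route retains at least $r-4q>0$. Thus $x$ is a nonnegative flow on links of shortest routes. The main gates of columns $i\ge1$ carry at most $r-3$, so all free-flow links are strictly below capacity. This defines an equilibrium.

By perturbing the $t_e$, first for unmarked and then for marked gates, we can produce any small change of the flows on congested gates. The equilibrium is flexible, hence stable. ■

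Note that $D-R\le3\theta=3R/K\le\varepsilon D$.

*Lemma 5:* Every Nash equilibrium has $\lambda\ge D-R$. If its express gates all have latency at least $R$, then $\lambda\ge D$.

*Proof:* The letter gates of a column carry at most $4q<r$. So the main road of each column $i\ge1$ is used and lies on a shortest route. Hence $\lambda\ge\pi+n(2\Lambda+a)$, where $\pi$ is the distance from $v_0$ to $v_1$. We always have $\pi\ge2\Lambda+a$, which gives the first claim. In the second case, the express gates and $(0,\bot)$ carry at most $5<r$. The main road of column $0$ is then used, so $\pi\ge R+2\Lambda+a$. ■

### D. Disconnected Words

*Lemma 6:* Suppose $w^\bot$ and $w^\top$ are not connected. Consider a trajectory from $z^\bot$ with compliance rate $1-\varepsilon$ that is defined for all time. Then, at all times, $\lambda\ge D_0$ and every express gate has latency at least $R$.

*Proof:* Call a letter gate in a column $i\ge1$ *open* if its latency is less than $4q$.

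*Step 1: Each column $i\ge1$ always has an open gate.* Let $V=\sum(M_e-z_e)>0$, summed over the gates of the column. These gates receive total flow $r$, and $f_e(z_e)\le M_e-z_e$. Thus
$$\dot V\le V-r .$$
If $V<r$ at some time, then $V$ reaches zero in finite time, which is impossible. So $V\ge r$. The main gate contributes at most $r-1$, and hence some letter gate has $M_e-z_e\ge1/q$. That gate is either in free-flow or satisfies $1+\ell_e=4/(M_e-z_e)\le4q$. In both cases it is open.

Let $T\in(0,\infty]$ be the first time at which $\lambda=D_0-\Lambda/2$.

*Step 2: Before $T$, every express gate has latency at least $R$.* No two open gates conflict before $T$. Otherwise, take the route through the main gate of column $0$, the two conflicting gates and their shortcut, and open gates elsewhere. By (6), its latency is at most $D_0+a+4qn-\Lambda<D_0-\Lambda/2$.

Let $W(t)$ be the set of words in $(\Sigma')^n$ all of whose gates are open at time $t<T$. It is a nonempty product set of conflict-free words. Any two of its words are joined by single-letter changes within it. The admissible words they stand for therefore lie in a single connectivity class.

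Openness is a strict inequality, so a word in $W(t)$ belongs to $W(t')$ for all $t'$ near $t$. The class is thus locally constant, hence constant on $[0,T)$. Since $\bot^n\in W(0)$, it is the class of $w^\bot$.

The only conflict-free word that begins with $\top$ is $\top^n$, which stands for $w^\top$. So the gate $(1,\top)$ is never open before $T$. Each express gate $B_j$ therefore has a shortcut to an open gate of column $1$. Continuing through open gates and applying (6), we get
$$D_0-\Lambda/2\le D_0+\ell_{B_j}+4qn-\Lambda-R .$$
Hence $\ell_{B_j}\ge R$.

*Step 3: For almost every $t<T$ with $\lambda<D_0$, we have $\dot\lambda\ge0$.* Suppose $\dot\lambda<0$ at such a time. A congested gate satisfies $1+\ell_e=M_e/(M_e-z_e)$, so
$$\dot\ell_e=\frac{(1+\ell_e)^2}{M_e}\,u_e-(1+\ell_e).$$
By Proposition 1, these derivatives sum to $\dot\lambda$ over the congested gates of any shortest route. On such a route, $\sum(1+\ell_e)\le n+1+D_0\le2R$. Every congested gate on a shortest route therefore satisfies
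$$u_e\le\frac{2RM_e}{\ell_e^2}. \tag{7}$$
By Step 2 and (7), the express gates on shortest routes receive at most $2R\cdot R/R^2=2$ in total.

Now consider a shortest route with no express gate. Since $D_0-\Lambda/2\le\lambda<D_0$, formula (6) shows that it uses a shortcut and that its gate latencies sum to at least $\Lambda/2$. So it contains a congested gate with latency at least $\Lambda/(2(n+1))$. There are at most $(q+1)(n+1)$ non-express gates, each with $M_e\le2r$. By (7), all gates found in this way receive at most
$$(q+1)(n+1)\cdot\frac{2R\cdot2r\cdot4(n+1)^2}{\Lambda^2}=\frac{16(q+1)rK(n+1)^4}{\Lambda}=1 .$$
Shortest routes thus carry at most $3$ in total. But the selfish flow is at least $\varepsilon r\ge6q>3$, a contradiction.

Since $\lambda(0)=D>D_0$, Step 3 gives $\lambda\ge D_0$ on $[0,T)$. Hence $T=\infty$. ■

### E. Connected Words

*Lemma 7:* If $w^\bot$ and $w^\top$ are connected, then the rate $\varepsilon$ steers $z^\bot$ to latency $D-R$.

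*Proof:* The coordinator plans the masses of a set of *controlled* gates. At first these are all letter gates and all express gates. For each of them, the plan is a piecewise linear function $\hat z_e(t)$ in the congested regime. The plan is run slowly enough that $|\dot{\hat z}_e|\le f_e(\hat z_e)/3$, and the coordinator sends
$$s_e=\dot{\hat z}_e+f_e(\hat z_e)\in\bigl[\tfrac23f_e(\hat z_e),\ \tfrac43f_e(\hat z_e)\bigr]$$
along the road of $e$.

A letter gate needs at most $16/3$. The express gates will have planned latency at least $R$, so together they need at most $4/3$. A compliant flow of total value $6q\le\varepsilon r$ therefore suffices. In each column it is split as required, and the remainder takes the main road.

Each column $i\ge1$ will always contain a letter gate with planned latency at most $1/3$. This gate has planned flux at least $3$, so it receives at least $2$. The main gate of the column then receives at most $r-2$ and stays in free-flow.

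Since $u_e\ge s_e$, comparison for scalar differential equations gives $z_e\ge\hat z_e$ on controlled gates. In each phase we check the following property.

> (∗) For $t>0$, under the planned latencies, each route through a controlled gate is strictly longer than some route through no controlled gate.

Raising the latencies of controlled gates preserves (∗). Hence these gates receive no selfish flow, and every trajectory follows the plan exactly.

Call a gate *low* if its latency is $1/3$, and *high* if its latency is $3R$. We have $1/3>a$ and
$$3R-a>2\Lambda+R. \tag{8}$$

*Phase 1: Taking control.* Raise the gates $(i,\bot)$, $i\ge1$, to low, and all other controlled gates to high. All their latencies strictly increase from their values in $z^\bot$. Every route through a controlled gate thus becomes longer than $D$, the latency of the route through the main gates. So (∗) holds.

*Phase 2: Changing the word.* Follow a sequence of conflict-free words from $\bot^n$ to $\top^n$. For each change of letter, first lower the new gate from high to low, and then raise the old gate to high.

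No two gates that are not high ever conflict, so every shortcut has a high endpoint. The express gates are high throughout. By (8), a high gate compensates in (6) for both adjacent shortcuts and for $\Delta$. All controlled gates have latency greater than $a$. So (∗) holds.

*Phase 3: Clearing the express gates.* The gates $(i,\top)$, $i\ge1$, are now low, and all other letter gates are high. Hold the letter gates fixed. Stop controlling the express gates, and send them no compliant flow.

Every shortcut has a high *letter* gate as an endpoint, because the shortcuts that leave express gates avoid $(1,\top)$. Consider a route containing a letter gate. Replace its letter gates by main gates, and its shortcuts by exit and entry links. By (6) and (8), the new route is strictly shorter, whatever the latencies of the express gates. So (∗) holds, and selfish drivers choose only among the main and express roads of column $0$.

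Put $p_j=\ell_{B_j}+j\theta$. If $p_j>R+a$, the main road is shorter than the road of $B_j$, so $B_j$ receives nothing and drains. After a bounded time, $p_j\le R+a$ for all $j$.

Now apply Lemma 3 with $S=\{B_0,\dots,B_{k-1}\}$ and $\mu=k\theta+a$, successively for $k=K,\dots,1$. Conditions 1 and 2 are immediate. Condition 3 holds because
$$\sum_{j<k}\frac{M_{B_j}}{1+a+(k-j)\theta}\ \ge\ \frac14\Bigl(\frac Kk+\sum_{i=1}^{k-1}\frac1i\Bigr)\ \ge\ \frac14\Bigl(\frac Kk+\ln k\Bigr)\ \ge\ \frac{1+\ln K}{4}\ >\ r .$$
Stage $k$ brings $\max_{j<k}p_j$ down to $(k-1)\theta+a$, and so puts $B_{k-1}$ in free-flow. This gate stays in free-flow, since its capacity exceeds $r$. After a time that does not depend on the trajectory, all express gates are in free-flow.

*Phase 4: Withdrawing.* All links other than letter gates now have the same latencies as in $z^\top$. Lower the latency of each letter gate to slightly above its value in $z^\top$. Throughout this phase, every route through a letter gate is longer than $D-R$, the latency of the base route of $z^\top$. So (∗) holds.

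The latency vector can thus be brought arbitrarily close to that of $z^\top$. The coordinator then withdraws, and by Theorem 1(b) the latencies converge to those of $z^\top$. ■

### F. Proof of Theorem 3

The network and the two equilibria can be computed in polynomial time. The network is acyclic and its flux functions are triangular. Each column has a number of nodes bounded in terms of $\varepsilon$, and links join only nodes of the same or consecutive columns. The bandwidth is therefore bounded.

By Lemmas 4 and 5, both equilibria are stable, $z^\top$ is a best equilibrium, and the ratio of their costs is $(D-R)/D\le\varepsilon$.

If the words are connected, Lemma 7 gives the Yes case. Suppose they are not. A trajectory with convergent latencies is defined for all time, so by Lemma 6 its express gates have limiting latency at least $R$. By Lemma 5, a limiting equilibrium costs at least as much as $z^\bot$. Lemma 6 also gives $\lambda(t)\ge D_0\ge(1-\varepsilon)D$ on every trajectory defined for all time. This is the No case. ■

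## V. Summary and Concluding Remarks

Under the adjustment process (1), stability with horizontal queues has a simple description on every network. For one origin–destination pair, it is a connectivity property of the free-flow links, which extends the single-link-free-flow structure of [11].

Steering depends much more on the topology. On parallel networks with spare capacity, the minimal compliance rate is set by the smallest throughput between the initial latency and the stable target. On general networks, it is PSPACE-hard to tell whether almost none of the drivers suffice or almost all of them do not, even when the best equilibrium is given. The gains predicted by a static model that selects the best equilibrium may thus be unattainable, and deciding whether they are attainable is intractable.

Theorem 3 is a worst-case result. Its constants grow quickly as $\varepsilon\to0$, its gates have free-flow speeds far above their congestion wave speeds, and the successful intervention may be exponentially long. We do not claim that the steering problem belongs to PSPACE. Two questions remain open: the complexity of steering on series-parallel networks, and whether the same hardness gap holds when vehicles propagate from link to link, as in the cell transmission model.
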